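# A Dichotomy by Graph Shape for Learning from Leveled Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dual DFA problem the unknown concept is a string, and each example is an automaton labeled by whether it accepts that string. The problem is known to be cryptographically hard even for leveled automata. We ask which restrictions on the graphs of these automata make it easy. Call a class of acyclic graphs *universal* if every Boolean function is computed by a branching program on an initial part of some member. We prove that on any class that is not universal, the endpoint of a walk is given by a decision list of constant-degree polynomials over GF(2), computable from the graph in polynomial time. No bound on width or depth is needed. For every such class, both the leveled dual DFA problem and branching programs are therefore polynomially predictable. Conversely, for a universal class that is closed under truncation and restriction, the dual problem is hard, assuming local pseudorandom generators of polynomial stretch. We also obtain a positive result for learning straight-line programs from traces in which fixed bit positions are hidden.

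**Keywords:** computational learning theory, finite automata, branching programs, decision lists, programming by demonstration

## 1. Introduction

When examples are graphs, even a very simple concept can be hard to learn. Cohen (1998) isolated this difficulty in the *dual DFA problem*, where a string is to be learned from automata that accept or reject it. He proved that the problem is cryptographically hard for leveled automata of logarithmic width, and as hard as DNF for width three. From this he derived hardness results for description logics, determinate Prolog clauses and programming by demonstration. He closed by considering which further restrictions might permit learning.

We answer this question for restrictions on the *graph* of a leveled automaton. There is one evident obstacle. Suppose the permitted graphs can be labeled to compute every Boolean function, however inefficiently. Then an example can evaluate any fixed predicate on chosen positions of the target, which is what the generator of Goldreich (2000) does.

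Our main result is that there is no other obstacle. If the permitted graphs miss even one Boolean function, then every computation on them is a decision list of constant-degree polynomials over GF(2). This is unconditional, and it gives polynomial-time learners for the dual problem and for ordinary branching programs. For classes closed under truncation and restriction it yields a complete classification of the leveled dual problem, under the pseudorandomness assumption of Daniely and Vardi (2021).

The closest earlier positive results each treat one family of graphs: decision lists (Rivest, 1987), trees of bounded rank (Ehrenfeucht & Haussler, 1989; Blum, 1992), and width-two programs (Ergün et al., 1995; Bshouty et al., 1996; Bergadano et al., 1996). Width-three programs are as hard as DNF (Ergün et al., 1995). Another line of work restricts the transition monoid instead of the graph (Gavaldà & Thérien, 2009), and Tesson and Thérien (2002) proposed universality as a dividing line for the power of programs over monoids. We know of no earlier classification for arbitrary classes of acyclic graphs.

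Three ideas are borrowed. Describing a two-state computation by its last reset and a parity comes from the width-two literature (Borodin et al., 1986; Bshouty et al., 1996). Growing a tree by Menger's theorem is familiar from the excluded forest theorem (Bienstock et al., 1991). Our short hardness proof follows Daniely and Vardi.

Section 2 gives definitions, and Section 3 proves the structure theorem. Sections 4 and 5 derive its consequences for learning.

## 2. Preliminaries

A language of concepts is *polynomially predictable* (Pitt & Warmuth, 1990) if some algorithm, given labeled examples from any distribution, finds with probability $1-\delta$ an efficiently evaluable hypothesis of error at most $\epsilon$. Its time must be polynomial in $1/\epsilon$, $1/\delta$ and the sizes of the target and the examples.

All *graphs* are finite, directed and acyclic, without parallel edges. We fix a topological order $<$, and count each vertex among its own descendants. Disjoint paths are vertex-disjoint. A set $U$ of non-sinks is *initial* if it contains the predecessors of its members. To *truncate* at $U$ is to delete all edges whose tails lie outside $U$.

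A *program on $G$* consists of an initial set $U$, a start vertex, and an output bit for each vertex outside $U$. Each $u\in U$ has an input variable and two successors, possibly equal, one for each value of that variable. The program walks until it leaves $U$.

A graph is *$d$-universal* if programs on it compute all functions of $d$ bits. If a truncation of $G$, or a subgraph closed under successors, is $d$-universal, then so is $G$. A class of graphs is *universal* if every Boolean function is computed by a program on some member. If a class is not universal, then for some $d$ no member is $d$-universal.

A *selection* $x$ chooses a successor for every non-sink, and so determines a walk from each vertex. Let $x_{uv}\in\mathrm{GF}(2)$ indicate that $u$ chooses $v$. A *list for $v$* is a sequence $(p_1,z_1),\dots,(p_m,z_m)$ of polynomials in these variables and *output* vertices, with the following property. For every selection some $p_i$ equals 1, and for the first such $i$ the walk from $v$ visits $z_i$. Its *degree* is the largest degree of a $p_i$.

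Lists can be composed: replace $(p,z)$ by the rules $(pq,z')$, where $(q,z')$ runs through a list for $z$. Degrees add and lengths multiply.

We use the theorems of Menger and Ramsey. We also use the theorem of Fortune et al. (1980): for fixed $k$, one can decide in polynomial time whether an acyclic graph contains $k$ internally disjoint paths with prescribed ends. The following is used only for hardness.

**ASSUMPTION** (Daniely & Vardi, 2021) *For every $s>1$ there are $k$ and $f:\{0,1\}^k\to\{0,1\}$ with this property. Let $z\in\{0,1\}^n$ be uniform, and draw $n^s$ independent uniform $k$-tuples $I$ of distinct indices. Given the tuples, no probabilistic polynomial-time algorithm distinguishes the bits $f(z_I)$ from uniform bits with advantage above $1/3$.*

## 3. The structure of graphs that are not universal

**THEOREM 1** *For every $d\ge1$ there are a constant $c$ and a polynomial-time algorithm that, given a graph $G$ that is not $d$-universal and a vertex $v$, constructs a list for $v$ of degree at most $c$ whose outputs are sinks.*

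The proof occupies this section. Throughout, "bounded" means bounded in terms of $d$. We assign each vertex a rank, which bounds how many simple lists must be composed to reach a sink. Large rank forces a long region with many cuts of size two (Section 3.2). Such a region either computes every function of $d$ bits or can be crossed by one list of bounded degree (Sections 3.3–3.5).

### 3.1. Shortcuts and ranks

Let $t$ be a proper descendant of $y$. A *fan for $(y,t)$* consists of a path $P$ from $y$ that avoids $t$ and ends at a vertex unable to reach $t$, together with $d$ vertices of $P$ that can each reach $t$ without returning to $P$. A fan can evaluate a conjunction of $d$ literals: the walk stays on $P$ if all are true, and goes to $t$ otherwise.

**LEMMA 1** *Let $W$ be the set of vertices on paths from $y$ to $t$. If $(y,t)$ has no fan, one can construct in polynomial time a list for $y$ of degree at most $d$. Its outputs are $t$ and the heads of edges from $W\setminus\{t\}$ to the complement of $W$.*

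**Proof:** Let $\alpha$ be a set of fewer than $d$ edges inside $W$, with distinct tails. Say that $\alpha$ *forces* $u$ if every $y$–$t$ path consistent with $\alpha$ visits $u$.

Go through the edges $(u,z)$ with $u\in W\setminus\{t\}$ and $z\notin W$, in increasing order of $u$. For each $\alpha$ forcing $u$, write the rule $(x_{uz}\prod_{e\in\alpha}x_e,\ z)$. End with $(1,t)$.

Suppose the walk follows a path $P$ to $u\ne t$ and then leaves $W$. Fewer than $d$ vertices of $P$ can reach $t$ without returning to $P$. The edges of $P$ leaving these vertices force $u$, as one sees from the last vertex on $P$ of a $y$–$t$ path avoiding $u$. So a rule for $u$ fires.

Consequently, if the first rule to fire belongs to $(u',z')$, the walk does not leave $W$ from a vertex earlier than $u'$. Its part up to the first vertex $\ge u'$ extends to a $y$–$t$ path consistent with that rule's $\alpha$. The walk therefore visits $u'$ and then $z'$. If only the last rule fires, the walk reaches $t$. ■

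A *system of shortcuts* assigns to each non-sink $y$ some lists for $y$ whose outputs are proper descendants of $y$. It must include the list with rules $(x_{yu},u)$, and all lists given by Lemma 1. Sinks have cost 0, and otherwise

$$\mathrm{cost}(y)=1+\min_{\text{shortcuts for }y}\ \max_{\text{outputs }z}\mathrm{cost}(z).$$

The *rank* $\rho(v)$ is the largest cost of a descendant of $v$. The definitions give two properties.

- **(R1)** Rank never increases along an edge, and is zero exactly at sinks. Every non-sink $v$ has a successor of rank at least $\rho(v)-1$.
- **(R2)** Every non-sink $v$ has a descendant $y$ of the same rank such that each shortcut for $y$ has an output of rank at least $\rho(v)-1$.

If the ranks and the degrees of the shortcuts are bounded, composing shortcuts gives the list required by Theorem 1.

### 3.2. Large rank forces a strip

A *pair* is a set of two vertices. A pair $T$ is a *gate* for a pair $S$ if every path from $S$ to a sink meets $T$. A *strip of length $N$* is a sequence of pairs $T_0,\dots,T_N$ such that, for each $i<N$:

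1. $T_{i+1}$ is a gate for $T_i$;
2. each vertex of $T_i$ has a path to each vertex of $T_{i+1}$ that avoids the other vertex of $T_{i+1}$;
3. every rank in $T_{i+1}$ is at least two below every rank in $T_i$.

**LEMMA 2** *For all $d$ and $N$ there is an $R$ such that, for any system of shortcuts, a graph that is not $d$-universal and has a vertex of rank at least $R$ contains a strip of length $N$.*

**Proof:** Below, $M$ is sufficiently large in terms of $d$ and $N$.

*Step 1: zones and hubs.* We find a vertex $h_1$ whose descendants are divided into *zones* $Z_1,\dots,Z_M$ and a set of *far* vertices. The zones correspond to consecutive decreasing intervals of positive ranks, and far vertices have still lower rank. Each $Z_j$ will contain a *hub* $h_j$ that every vertex of the earlier zones can reach.

A *$k$-tree at $u$ with floor $r$* is a path from $u$ followed by a subdivided complete binary out-tree of depth $k$, in which the leaves have rank $r$ and all other vertices have larger rank. A $d$-tree makes $G$ $d$-universal, by truncation at $\{\rho>r\}$.

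Put $w_0=0$ and $w_{k+1}=(m_k+1)(w_k+1)$, where $m_k$ is large in terms of $k$, $w_k$ and $M$. Take $R>w_d$. Consider the statement that every $u$ with $\rho(u)>w_k$ has a $k$-tree with floor at least $\rho(u)-w_k$. It holds for $k=0$ and fails for $k=d$. Choose $k$ such that it holds for $k$ but fails for $k+1$, at a vertex $v$.

Let $r_i=\rho(v)-i(w_k+1)$. For $1\le i\le m_k$, an *$i$-entry* is a vertex of rank $r_i$ with a predecessor of larger rank that descends from $v$. Choose at each $i$-entry a $k$-tree with floor in $(r_{i+1},r_i]$. Two of these trees with the same floor must intersect. Otherwise, joining them to $v$ through ranks above $r_i$ would give a forbidden $(k+1)$-tree.

Take one tree for each floor that occurs, and let $B_i$ be the set of their leaves. Then $|B_i|\le(w_k+1)2^k$. By (R1), every descendant of $v$ of rank above $r_i$ reaches an $i$-entry, and hence reaches $B_i$.

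Index each $B_i$ by $1,\dots,(w_k+1)2^k$, allowing repetition. By Ramsey's theorem, pass to $2M+1$ values of $i$ such that the reachability relation $\to$ from indices of $B_i$ to indices of $B_j$ is the same for all $i<j$. Renumber these values. The relation is transitive, and every index has a successor. So there is an index $\beta$ such that $\beta\to\gamma$ implies $\gamma\to\beta$.

Let $g_i$ be element $\beta$ of $B_i$. For $2\le i\le 2M$, a descendant of $g_1$ of rank above $r_i$ reaches an element $\gamma$ of $B_i$ with $\beta\to\gamma$. It therefore reaches $g_{i+1}$. Now take $h_j=g_{2j-1}$, and give $Z_j$ the rank interval $(r_{2j},r_{2j-2}]$, with $r_0=\infty$.

*Step 2: making the zones alike.* Put $U_j=Z_1\cup\dots\cup Z_j$ and $K=2^d$. For $0\le i<j<k<l\le M$, let $X$ be the descendants of $h_{i+1}$ in $U_j$, and let $Y=U_l\setminus U_k$. Color the quadruple by whether there is an edge from $X$ to $Y$, and by the maximum number of disjoint $X$–$Y$ paths, capped at $K$.

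Take a large homogeneous set and merge the zones between its consecutive members. Keep the first hub of each merged zone, and keep only the descendants of the first of these hubs. Vertices after the last merged zone become far. Renumber, with $M$ still as large as needed. Now, whenever $s\le s'$ and $s'+2\le t\le M$, the sets

$$X=\{\text{descendants of }h_s\text{ in }U_{s'}\},\qquad Y=Z_t$$

have the same color. Let $\kappa\ge1$ be its number of paths.

Suppose the color records an edge. Put $a_1=h_3$. Given $a_n\in Z_{3n}$ with $n<2^d$, walk to $h_{3n+1}$, and branch inside $Z_{3n+1}$ to two edges entering $Z_{6n}$ and $Z_{6n+3}$. Call their heads $a_{2n}$ and $a_{2n+1}$. This builds a binary tree of depth $d$ whose leaves alone lie outside $U_{3\cdot2^d-1}$, so $G$ is $d$-universal. Hence no edge skips a zone, unless it ends at a far vertex.

*Step 3: $\kappa<K$.* Suppose $\kappa=K$. We grow a tree from $h_1$. We maintain that its leaves $q_1,\dots,q_m$ lie in one zone, that its other vertices lie in earlier zones, and that the leaves have disjoint paths $Q_1,\dots,Q_m$ to $Z_M$. We claim that any leaf, say $q_1$, can be split if $m<K$.

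Let $A$ be the part of $Q_1$ in its first $2(m+1)$ zones, with last vertex $a$. Delete all edges entering $A$. Suppose a set $C$ of at most $m$ vertices then separates $A\cup\{q_2,\dots,q_m\}$ from $Z_M$. It also meets every $A$–$Z_M$ path of $G$, as one sees by starting from the path's last vertex in $A$.

However, some two consecutive zones $Z_{s-1},Z_s$ met by $A$ miss $C$. From $A\cap Z_{s-1}$ we can reach $h_s$. Within $Z_s$ we can then reach any of $K$ disjoint paths to $Z_M$, and one of these misses $C$. This is a contradiction.

So there are $m+1$ disjoint paths to $Z_M$. By the augmenting-path form of Menger's theorem, their starts can be taken to be $a,q_2,\dots,q_m$ and one more vertex of $A$. Add $A$ to the tree, and follow these paths to the first zone after $A$. This splits $q_1$. After $K-1$ splits we have a complete binary tree of depth $d$, and truncation at a zone boundary shows that $G$ is $d$-universal.

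*Step 4: cuts and cells.* Fix $\kappa$ disjoint paths from $Z_1$ to $Z_M$, called *rails*. By Menger's theorem, some set $D_i$ of $\kappa$ vertices separates $U_{4i}$ from $Z_{4i+2}$. It has one vertex on each rail, within zones $4i$ to $4i+2$. In particular, ranks drop by at least two from $D_i$ to $D_{i+1}$.

*Cell $i$* consists of the non-far vertices reachable from $D_i$ while avoiding $D_{i+1}$. It lies in zones $4i$ to $4i+5$. Edges leaving it end in $D_{i+1}$ or at far vertices.

Every vertex of $D_i$ reaches $h_{4i+3}$. Descendants of this hub in its own zone start $\kappa$ disjoint paths to $Z_{4i+6}$, each containing exactly one vertex of $D_{i+1}$. Therefore:

$(\dagger)$ Each vertex of $D_i$ reaches each vertex of $D_{i+1}$ while avoiding the rest of $D_{i+1}$.

*Case $\kappa=1$.* Write $D_i=\{z_i\}$. Every vertex of cell $i$ reaches $h_{4i+6}$, and hence reaches $z_{i+1}$. Apply (R2) to $z_i$ to obtain $y$, which lies in cell $i$. If $(y,z_{i+1})$ had no fan, Lemma 1 would give a shortcut whose outputs are $z_{i+1}$ or far, contradicting (R2).

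Thus every cell can evaluate a conjunction, going to a far vertex if it is true and to $z_{i+1}$ if it is false. The cells are disjoint. Take $2^d$ consecutive cells, and truncate at the proper ancestors of the vertex $z_i$ that follows them. This computes any function of $d$ bits in disjunctive normal form, a contradiction.

*Case $\kappa\ge2$.* A *rung* of a cell is a path from a rail vertex in the cell to another rail or to a far vertex, with its inner vertices in the cell and off the rails. The rungs define a digraph whose nodes are the rails and one extra node for the far vertices. By $(\dagger)$ it is strongly connected on the rails.

Call a cell *bad* if $\kappa\ge3$ or if it has an edge to a far vertex. The digraph of a bad cell contains a cycle of length at least three, or a two-cycle with an arc leaving it. If there are enough bad cells, many of them occupy disjoint ranges of zones and have the same digraph. Each of these can execute one instruction of our choice: move along a given arc, either always or when a given literal is false.

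Such instructions evaluate any DNF formula, term by term.

- Given arcs $A\rightleftarrows B$ and $A\to C$, keep undecided inputs on $A$ and accepted inputs on $C$. For each literal of the term, move $A\to B$ if it is false. Then move $A\to C$, and then $B\to A$.
- Given consecutive nodes $C\to A\to B$ of a longer cycle, test the literals in the same way, and then move $C\to A$. Now $A$ holds the accepted inputs and $B$ the undecided ones, so the roles have advanced around the cycle.

Truncation at $U_{M-1}$ would then make $G$ $d$-universal. So the number of bad cells is bounded. Hence $\kappa=2$, and there are $N$ consecutive cells with no edge to a far vertex. Cells contain no sinks, so the corresponding sets $D_i$ form a strip. ■

### 3.3. Reduced graphs and pieces

Call $G$ *reduced* if, for every $v$, no other vertex lies on all paths from $v$ to sinks. It suffices to prove Theorem 1 for reduced graphs.

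To see this, let $\hat v$ be the last vertex lying on all such paths. If $v\ne\hat v$, then $\hat u=\hat v$ for each successor $u$ of $v$. Form $\hat G$ on the vertices with $v=\hat v$, replacing each edge $(v,u)$ by $(v,\hat u)$. Paths project to $\hat G$ and lift from it, so $\hat G$ is reduced. A program on $\hat G$ with initial set $U$ lifts to one with initial set $\{v:\hat v\in U\}$, so $\hat G$ is not $d$-universal. Finally, lists lift through the linear substitution $x_{vz}\mapsto\sum_{\hat u=z}x_{vu}$.

From now on $G$ is reduced. By Menger's theorem, every non-sink has two paths to sinks that share only their start, and every pair has two disjoint paths to sinks.

If $T\ne S$ is a gate for $S$, we call $(S,T)$ a *piece*. Its *interior* consists of the vertices reachable from $S$ while avoiding $T$. The *exit* of a walk is its first vertex in $T$. An interior vertex has two paths, sharing only their start, to the two vertices of $T$. Hence **every interior vertex precedes both vertices of $T$**. In particular, consecutive pieces have disjoint interiors. A *linkage* consists of two disjoint paths from $S$ to $T$.

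A *move* changes a pair $\{p<q\}$ by replacing $p$ with a successor other than $q$. A *run* is a sequence of moves. It traces two disjoint paths, on which all earlier vertices precede both current vertices.

Conversely, two disjoint paths from $S$ to sinks determine a run. Since interior vertices precede gates, this run passes through every gate $T$ for $S$. Moreover, $T$ is a gate for each earlier pair of the run. So the gates for $S$ form a chain $S,S^+,S^{++},\dots$. We call $(S,S^+)$ *prime*. Every piece is a concatenation of prime pieces, its *factors*.

A *gadget* in a piece $(\{a,b\},T)$ is a selection under which $a$ and $b$ have the same exit, together with $d$ *escapes*. These are interior vertices on the walk from $a$ but not on the walk from $b$, each having a successor with the other exit. Either vertex of the pair may serve as $a$.

Gadgets are inherited from smaller pieces. Suppose a run from $S$ passes through $S'$, $T'$ and $T$ in this order, and the piece $(S',T')$ has a gadget. Adding the run's paths before $S'$ and after $T'$ gives a gadget in $(S,T)$.

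The paths of a fan or gadget can be chosen to form a subdivision of a graph of bounded size. By guessing its branch vertices and applying the theorem of Fortune et al., we can test for either in polynomial time.

### 3.4. Pieces without gadgets

**LEMMA 3** *For a piece $(S,T)$ without gadgets, one can compute in polynomial time a set of monomials of degree below $4d$ such that the vertices of $S$ have the same exit exactly when one of these monomials equals 1.*

**Proof:** Take all sets of fewer than $4d$ edges that force every walk from $S$ through one common vertex of the piece. Each of their monomials implies equal exits.

Conversely, suppose the two walks first meet at $z$, along paths $P$ and $P'$. Let $E$ be the set of vertices of $P\cup P'$, other than $z$, that can reach $T$ without returning to $P\cup P'$. The edges of $P\cup P'$ leaving $E$ force every walk from $S$ through $z$. It remains to show that $|E|<4d$.

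Otherwise $2d$ vertices of $E$ lie on one path. If $z\in T$, their routes lead to the other exit, giving a gadget. If $z\notin T$, take paths $Q_0,Q_1$ from $z$ to the two exits that share only $z$. At least $d$ of the routes meet the same one first, say $Q_1$. Sending $z$ along $Q_0$ gives a gadget. ■

When the exits differ, the walks define a bijection $S\to T$. Its *sign* is 0 if it preserves $<$, and 1 otherwise.

**LEMMA 4** *For a piece $(S,T)$ without gadgets, one can compute in polynomial time a polynomial $\pi(S,T)$ of bounded degree that equals the sign whenever the exits differ.*

**Proof:** Put $\pi(T,T)=0$, and for a piece that is not prime add the polynomials of its factors. Call a piece *flexible* if it has linkages of both signs. For a prime piece that is not flexible, use a constant. For a flexible prime piece with $S=\{p<q\}$, put

$$\pi(S,T)=\sum_{u\ne q}x_{pu}\bigl([u>q]+\pi(\{u,q\},T)\bigr),$$

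where $u$ ranges over successors of $p$. This computes the sign. There are polynomially many pieces, so it suffices to bound the depth to which flexible prime pieces are nested in the recursion.

Let $m=4d(32d+1)$ and $D=(64d)^m$, and suppose the depth is at least $D$. Then one run passes through distinct pairs $S_1,\dots,S_D$ such that each $(S_i,S_i^+)$ is flexible and $S_D^+$ comes no later than $S_i^+$. We find a gadget in $(S_1,S_1^+)$, which by inheritance is a contradiction.

*Step 1: a switch.* Among the pairs reached by runs from $S_D$ that have linkages of both signs to $S_D^+$, choose $\sigma=\{v<v'\}$ with $v$ as late as possible. Both its vertices are interior to $(S_D,S_D^+)$. Name the vertices of $S_D^+$ as 0 and 1.

By maximality, $v$ has successors $u_0,u_1\ne v'$ such that every linkage from $\{u_e,v'\}$ sends $u_e$ to $e$. Take paths $Q_0,Q_1$ from $v'$ to 0 and 1, sharing only $v'$. A path from $u_e$ to $S_D^+$ that avoids $v'$ must meet $Q_e$ before $Q_{1-e}$. Choose one such path for each $e$, stopping it on $Q_e$. These two paths are disjoint, since otherwise $u_0$ could meet $Q_1$ first.

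Call the vertices after $v$, other than $v'$, *late*. Let them select along the paths just chosen and along a linkage from $S_D^+$ to $S_1^+$. Let all other late non-sinks select any successor except $v'$. Every late vertex of $(S_1,S_1^+)$ now has a fixed exit, while the exits of $v$ and $v'$ can be set independently.

Thus there are three kinds of *terminal*: $v$, $v'$, and late vertices. We obtain the following criterion, in which paths stop at their first terminal.

$(*)$ Suppose two disjoint paths from $S_1$ end at terminals of two different kinds. Suppose $2d$ vertices on one of them start routes that otherwise avoid both paths and end at terminals of the third kind. Then there is a gadget.

Indeed, we can set $v$ and $v'$ so that the two paths share an exit and at least half the routes have the other exit.

*Step 2: stages.* Let $P,P'$ be the paths of the run from $S_1$ to $\sigma$. Compare pairs having one vertex on each path coordinatewise. A vertex is *past* such a pair $Y$ if it is late, or lies on $P$ or $P'$ strictly after $Y$.

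A *bridge* is a nontrivial path from $(P\cup P')\setminus\sigma$ to a vertex that is late or on $P\cup P'$, with no inner vertex of either sort. Edges of $P\cup P'$ are not bridges. A bridge *spans* $Y$ if it starts strictly before $Y$ and ends past $Y$.

Fix $i$. Every gate for $S_i$ other than $S_i$ lies after $v'$. So if $S_i\le Y\le\sigma$ and $Y\ne S_i$, some path from $S_i$ to a sink avoids $Y$. That path contains a bridge spanning $Y$ and starting at or after $S_i$.

Put $Y_0=\sigma$. Obtain $Y_r$ from $Y_{r-1}$ by moving each coordinate back to the earliest vertex, at or after $S_i$, that starts a bridge spanning $Y_{r-1}$, if there is one. This process continues until $Y_r=S_i$. For each coordinate that moves, fix such a bridge and call it a *stage-$r$ bridge*. The part of that path which is past $Y_r$ but not past $Y_{r-1}$ is a *stage-$r$ segment*.

Stage-1 bridges end at late vertices. For $r\ge2$, the choice of $Y_{r-1}$ shows that a stage-$r$ bridge cannot end past $Y_{r-2}$, nor share an inner vertex with a bridge of an earlier stage. It therefore ends in a stage-$(r-1)$ segment.

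We claim that for each stage-$r$ segment $I$ there are three disjoint paths, ending at the three kinds of terminal, with these properties:

- two start in $S_1$ and follow $P,P'$ at least as far as $Y_r$;
- the third begins with $I$;
- they use only $P$, $P'$ and bridges of stages at most $r$.

For $r=1$, divert the path containing $I$ along its bridge. For $r>1$, the bridge belonging to $I$ ends in a segment $I'$. Take the three paths for $I'$. Divert the one containing $I$ along this bridge into the third path, and discard the part of $I'$ before the point of entry. The abandoned tail of the diverted path begins with $I$, and becomes the new third path.

*Step 3: there are at most $16d$ stages.* Consider this construction for a stage-$r$ segment. It uses bridges $\beta_1,\dots,\beta_r$, with starts $b_j$ and segments $I_j$. The walk from $S_1$ that reaches $b_r$ has two available *branches*, one through $\beta_r$ and one through $I_r$. Together with the other walk's path, these form three disjoint tracks.

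For $j<r$, the path from $b_j$ along $I_j$ to the end of $\beta_{j+1}$ has no inner vertex on a track. It joins the track of $\beta_j$ to the track of $\beta_{j+1}$. These two tracks differ when $\beta_{j+1}$ is introduced, and later diversions do not change the terminals to which they lead.

Hence, of any two consecutive joining paths, one ends on a branch. If $r>16d$, at least $8d$ joining paths end on branches. Among them, $2d$ have the same source track and the same target branch. Send the two walks along the tracks other than that branch. Then $(*)$ gives a gadget.

*Step 4: fewer than $m$ vertices start bridges spanning $S_i$.* Suppose there are $m$ such vertices. From each, choose a bridge that ends past $Y_r$ for the least possible $r$. It ends at a late vertex or in one of at most $32d$ segments. So $2d$ of these bridges start on the same path, and either all end at late vertices or all end in one segment $I$.

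In the first case, apply $(*)$ to $P,P'$. In the second, let $r$ be the stage of $I$. By minimality, the chosen bridges share no inner vertex with bridges of stages at most $r$. They therefore lead into the third path for $I$ while avoiding the other two, and $(*)$ again applies.

*Step 5: the contradiction.* If $i<k$, one of the at most $32d$ stage bridges for $S_i$ spans $S_k$. To see this, take the first stage at which a coordinate moves strictly before $S_k$.

Start with $J=\{1,\dots,D\}$, and let $i=\min J$. Some stage bridge for $S_i$ spans $S_k$ for at least $(|J|-1)/(32d)\ge|J|/(64d)$ other indices $k\in J$. Replace $J$ by these indices, and repeat for $m$ rounds.

The chosen bridges have distinct starts, because each starts strictly before the next round's $S_i$, while all later ones start at or after it. All $m$ of them span $S_k$ for any $k$ remaining in $J$. This contradicts Step 4. ■

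**LEMMA 5** *Suppose $G$ is not $d$-universal and the piece $(S,T)$ has no gadget. For each interior vertex $y$, one can construct in polynomial time a list of bounded degree that outputs the exit of $y$.*

**Proof:** *Prime pieces.* Regard the piece as a graph $H$ with sinks $T$. It is reduced and not $d$-universal. Give it only the shortcuts required in Section 3.1, and put $m=d+1$. By Lemma 2, it suffices to show that $H$ has no strip $T_0,\dots,T_{2m+1}$.

Suppose it has one. A path to $T$ that avoids $T_j$ avoids the whole piece $(T_0,T_j)$. We first find $j\in\{0,m\}$ and disjoint paths $P,P'$ from $S$, where $P$ ends in $T_j$ and $P'$ reaches $T$ while avoiding $T_{j+m}$.

We use a simple rerouting. Given two disjoint paths from $S$ and a third path from $S$, divert one of the two along the third, from the last vertex where the third meets either. The paths remain disjoint.

Start with a linkage. The pair $T_{2m}$ is neither $S$ nor $T$, so by primeness some path from $S$ to $T$ avoids it. If both linkage paths meet $T_{2m}$, stop them there and reroute along this path. In either case we have disjoint paths $P,P'$, where $P'$ reaches $T$ avoiding $T_{2m}$, and $P$ ends in $T_{2m}$ or $T$.

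If $P$ meets $T_m$, stop it there and take $j=m$. Otherwise both paths avoid $T_m$. Reroute one of them along a path to $T_0$, extend the other to $T$ if necessary, and take $j=0$.

Now take a linkage $R_0,R_1$ from $T_{j+1}$ to $T$, named so that $P'$ meets $R_0$ first. This meeting comes after $T_{j+m}$. Continue $P'$ along $R_0$ from there. By the second property of strips, we can continue $P$ to the start of $R_0$. By the same property, each of the $d$ pieces between $T_{j+1}$ and $T_{j+m}$ contains a path from $R_0$ to $R_1$ with no inner vertex on either. The starts of these paths are the escapes of a gadget, a contradiction.

*General pieces.* Let the factors be $(S_0,S_1),\dots,(S_{l-1},S_l)$, with $y$ interior to $(S_j,S_{j+1})$. No factor has a gadget.

For $i=l-1,\dots,j+1$, in this order, go through the monomials of Lemma 3 for $(S_i,S_{i+1})$. Under each monomial, use the prime case to find the common exit of $S_i$ in $S_{i+1}$. Then test $\pi(S_{i+1},T)$ to find the exit in $T$. The first monomial to fire belongs to the last factor in which the walks merge, so Lemma 4 applies to everything after that factor.

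If no monomial fires, find the exit of $y$ in $S_{j+1}$ by the prime case, and test $\pi(S_{j+1},T)$. Each resulting rule is a product of at most three polynomials of bounded degree. ■

### 3.5. Proof of Theorem 1

Give the reduced graph $G$ the shortcuts required in Section 3.1, together with all lists from Lemma 5. These have bounded degree and can be constructed in polynomial time. By Lemma 2, it remains to rule out a strip of length $2^{d+1}$.

Every piece $(T_i,T_{i+1})$ of such a strip has a gadget. Indeed, (R2) applied to a vertex of $T_i$ gives an interior vertex $y$. Without a gadget, $y$ would have a shortcut with all outputs in $T_{i+1}$, whose ranks are too low.

Color the vertices of $T_0$ with 0 and 1, and propagate the colors as follows. In each gadget, the common exit receives the color of $b$, and the other exit receives the color of $a$. Let the escapes test $d$ literals, leaving the walk from $a$ when a literal is false. The gadget then executes the instruction "if this conjunction holds, set the color to $\beta$", where $\beta$ is the color of $b$. It can also leave the color unchanged, by always escaping.

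At least $2^d$ of the gadgets have the same $\beta$. To compute a function $f$ of $d$ bits, start with color $1-\beta$ and use one of these gadgets for each input on which $f=\beta$. Truncate at the non-sinks preceding both vertices of the last pair. Thus $G$ is $d$-universal, a contradiction. ■

## 4. The structure theorem and learnability

We use a known algorithm (Rivest, 1987; Helmbold et al., 1990), and include the argument for completeness.

**LEMMA 6** *Decision lists whose tests are linear forms on $\mathrm{GF}(2)^N$ are predictable in time polynomial in $N$, $1/\epsilon$ and $1/\delta$.*

**Proof:** A constant coordinate lets us treat the default rule as a linear test. By linear algebra, find a form that equals 1 on some remaining examples, all having the same label. The first rule of the target that fires on a remaining example is such a form. Record the rule, remove those examples, and repeat. The span of the remaining examples shrinks each time, so we obtain a consistent list with at most $N+1$ rules. Occam's razor (Blumer et al., 1987) completes the proof. ■

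### 4.1. The dual DFA problem

A *leveled DFA* has states in levels $0,\dots,L$, with its start state in level 0 and its accepting states in level $L$. Every state below level $L$ has, for each letter, a transition to the next level. Strings of length other than $L$ are rejected.

The *shape* of a graph is obtained by going through its vertices from last to first, and bypassing and deleting each vertex that has exactly one successor at that time. The shape of a DFA is that of its reachable transition graph. For a class $\mathcal G$, let $\mathcal S^{\mathrm{LDFA}[\mathcal G]}$ be the dual DFA problem whose examples are leveled DFAs with shapes in $\mathcal G$.

Call $\mathcal G$ *closed* if it contains the shape of every graph obtained from a member by truncating, deleting edges without creating sinks, and restricting to the descendants of a vertex.

**THEOREM 2** *(a) If $\mathcal G$ is not universal, then $\mathcal S^{\mathrm{LDFA}[\mathcal G]}$ is polynomially predictable, with time polynomial also in the alphabet size.*

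*(b) If $\mathcal G$ is closed and universal, then under the Assumption $\mathcal S^{\mathrm{LDFA}[\mathcal G]}$ is not polynomially predictable, even over two letters.*

**Proof:** (a) A positive example reveals the target's length $L$, and examples of other depths are negative. If there is no positive example, reject everything.

Let $y_{t,a}$ indicate that letter $t$ of the target is $a$. The target induces a selection on the shape of an example, in which each $x_{uv}$ is a sum of variables $y_{t,a}$. Theorem 1 therefore converts the example into rules $(p_i,b_i)$, where $p_i$ has degree at most $c$ in the $y_{t,a}$. The example's label is $b_i$ for the first $i$ with $p_i=1$ at the target. Insert zero polynomials so that $b_i=i\bmod2$ and all lists have the same polynomial length.

Represent the example by the concatenated coefficient vectors of its polynomials. This representation has polynomial dimension. For a fixed target, the value of $p_i$ is a fixed linear form in the $i$-th coefficient vector. So the label is a decision list of linear forms, and Lemma 6 applies.

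(b) Suppose a predictor exists. At $\epsilon=\delta=1/20$, let its sample size be $O(N^a)$ on targets and examples of size at most $N$. Take $f$ from the Assumption with $s=a+1$. Take a program for $f$ on a member of $\mathcal G$, keeping only the edges it specifies and the vertices they reach. Let $u_1<\dots<u_B$ be its non-sinks.

The target is the seed $z$ repeated $B$ times. Given a tuple $I$, place $u_j$ at the level that reads, in the $j$-th copy of $z$, the bit of $z_I$ that $u_j$ tests. Place the sinks at level $Bn$. Subdivide the edges, and precede the start vertex, by states that ignore their input.

The resulting DFA has $O(n)$ states, and its label is $f(z_I)$. Its shape lies in $\mathcal G$ by closure. For large $n$, the $n^s$ tuples suffice to train the predictor and hold out one example. The held-out label is predicted with probability above $0.9$ in the pseudorandom case, and at most $1/2$ in the random case. This contradicts the Assumption. ■

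Theorem 2 also has a first-order reading. Under the translation used by Cohen (1998, Section 4.2), a DFA is a ground clause and a string is a determinate chain clause over binary predicates. The theorem thus classifies the learnability of these chain clauses from the corresponding leveled examples.

### 4.2. Branching programs

**THEOREM 3** *If $\mathcal G$ is not universal, there is a constant $c$ such that every program on a member of $\mathcal G$ is equivalent to a decision list of polynomials of degree at most $c$ in its inputs. On $n$ variables, these programs compute only $2^{O(n^{2c})}$ functions. They are predictable in time polynomial in $n$, $1/\epsilon$ and $1/\delta$, regardless of their size.*

**Proof:** Apply Theorem 1 to the truncated graph. Each $x_{uv}$ becomes a literal or a constant. A polynomial in the span of the earlier ones is never the first to fire, so $O(n^c)$ rules suffice, which gives the count. Lemma 6, applied to the vector of monomials of degree at most $c$, gives the learner. ■

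## 5. Programming by demonstration

In Cohen's model, a target program applies operators $o_1,\dots,o_L$ from a known set $O$ to an $n$-bit input, and then applies a predicate from a known set $P$. The learner can evaluate every operator and predicate. A *partial trace* shows each intermediate value with $k$ bits hidden. Cohen showed that $k=2$ is as hard as DNF. We consider the case, used in his reductions, where the hidden positions are fixed.

For an input and a step $j$, form a graph with the input at level 0. Level $i\le j$ consists of the $2^k$ completions of the $i$-th visible value, and edges are given by the operators. Keep only the vertices on paths from the input to level $j$. We call the result a *trace graph*.

**THEOREM 4** *Fix $d$. If the hidden positions are fixed and no trace graph of the target is $d$-universal, then the target is predictable from examples and partial traces in time polynomial in $n$, $L$, $|O|+|P|$, $2^k$, $1/\epsilon$ and $1/\delta$. For $k=1$, the condition on trace graphs always holds, with an absolute constant $d$.*

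**Proof:** The target's operators induce a selection on the trace graph through step $j-1$. Where an operator would leave the graph, assign it an arbitrary successor. This does not affect the true walk.

Theorem 1 gives a list for the true value at step $j-1$, in the variables that indicate which operator is used at each step. Multiplying by the indicators for step $j$ gives a list for each visible bit of the next value. The final label is handled in the same way.

As in Theorem 2(a), each of these bits is a decision list of linear forms in features computable from the input and the earlier visible values. Learn each with error $\epsilon/(nL+1)$ and failure probability $\delta/(nL+1)$. On a new input, apply the hypotheses in order. The first mistake, if there is one, occurs on a correct prefix of the trace, so the total error is at most $\epsilon$.

Now let $k=1$, and consider a program on a trace graph, with initial set $U$. Let $t$ be the first level, at or after the start, containing a vertex outside $U$. Before level $t$, each step sends a state bit $b$ to $\ell_b$, where $\ell_0,\ell_1$ are affine functions of the input. Where $\ell_0\ne\ell_1$, the new state is $b+\ell_0$.

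Impose $\ell_0=\ell_1$ at the last step where this is possible, if there is one. The state at level $t$ is then affine, and one more equation fixes it. From level $t$ on, each level has at most one vertex in $U$. Fixing the literal at the first possible departure from $U$ therefore fixes the output.

So the computed function is constant on an affine subspace of codimension at most three. For large $d$, a union bound shows that a random function of $d$ bits has no such subspace. ■

## 6. Conclusions

A class of acyclic graphs either computes every Boolean function, or computes only decision lists of constant-degree polynomials over GF(2). In the second case, one algorithm learns both the programs on these graphs and the strings tested by leveled automata of these shapes. For closed classes, under the Assumption, this algorithm covers every case in which the leveled dual DFA problem is predictable at all.

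Three questions remain open. The degree in Theorem 1 comes from repeated use of Ramsey's theorem, and we do not know its true growth in $d$. Our classification does not cover automata that are not leveled. Finally, Theorem 4 needs fixed hidden positions, and does not settle the case of one hidden bit whose position is chosen adversarially at every step.
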